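# Maximally Sparse Deconvolution With a Fixed Wavelet: A Complexity Dichotomy for Sample-by-Sample Tolerances

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the worst case complexity of maximally sparse deconvolution for every fixed ARMA wavelet with rational coefficients, when each sample has its own error tolerance. If the wavelet has at most one pole and one zero, up to a substitution $z\to z^g$, the problem is solvable in polynomial time. For every other such wavelet it is NP-hard, and it is NP-complete even to decide whether a given set of exact samples can be explained by fewer spikes than there are samples. Under the exponential time hypothesis, the running time must then be exponential in the record length. For complete records with equally weighted samples, we construct particular fixed wavelets for which the problem is NP-hard under an $l_1$, $l_\infty$ or $l_2$ error bound. The $l_2$ wavelet can be arbitrarily well conditioned. All of the hardness results concern exact optimization, with data whose precision grows polynomially with the record length.

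## 1. Introduction

We consider the recovery of the sparsest input to a known causal filter, given bounds on its output. With $\|x\|_0$ denoting the number of nonzero entries of $x\in R^N$, the program is

$$\min_x\ \|x\|_0\quad\text{such that}\quad |(\mathbf Hx)_i-b_i|\le\epsilon_i,\quad 1\le i\le M. \tag{1}$$

Here $\mathbf H_{ij}=h_{i-j}$ is the $M\times N$ convolution matrix of the wavelet $h$, with $N\le M$. We allow $\epsilon_i=0$ for an exact sample and $\epsilon_i=\infty$ for a missing one.

Leahy and Jeffs [1] attacked programs of this form by searching the basic solutions with an $l_p$ cost, $0<p<1$. Their simplex search is fast in practice but local, and their stochastic search reaches a global optimum only asymptotically. One of their applications was seismic deconvolution with a known fourth order ARMA wavelet and an $l_1$ bound on the error. Neither search uses the fact that this wavelet has a four dimensional state. It is natural to ask whether a method that did use it could be both fast and exact.

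Earlier hardness results do not settle this question. Sparse approximation [2], degeneracy testing [3] and $l_p$ minimization [4] are NP-hard, and conditional lower bounds in terms of the condition number are also known [5]. In these results the matrix is part of the input. In deconvolution with a fixed wavelet, the instance must be carried by the data alone.

The known algorithms give some grounds for optimism. For a finite input alphabet and a fixed FIR wavelet, the Viterbi algorithm is exact and takes linear time [6]. For real amplitudes and squared error, exact polynomial algorithms are known for one-pole wavelets [7], and for tridiagonal or tree structured Gram matrices [8,9], which cover two-tap wavelets. Well conditioned banded problems have approximation schemes [8,10]. Longer wavelets are usually treated by local search [11] or mixed integer programming [12]. We know of no earlier hardness result for a fixed wavelet.

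Our reductions pass a partial sum along a chain of local choices. This idea appears in ruler folding [13], in polynomial systems of small treewidth [14] and in minimum-link paths [15]. The new step is to find such a chain inside the convolution matrix of a prescribed wavelet, and to determine exactly which wavelets permit it.

Section 2 fixes the model, Section 3 classifies the wavelets for eqn (1), and Section 4 treats a single norm bound on a complete record. Proofs are in the appendices.

## 2. Wavelets and Degenerate Solutions

Write the transfer function as

$$h(z)=\sum_{k\ge0}h_kz^k=\frac{B(z)}{A(z)},$$

where $A$ and $B$ are coprime polynomials with rational coefficients. Any pure delay is removed, so that $A_0B_0\ne0$. The *degree* of $h$ is $d=\max(\deg A,\deg B)$.

Let $g$ be the greatest common divisor of the exponents occurring in $A$ and $B$. Then $h(z)=\tilde h(z^g)$, and eqn (1) separates into $g$ interleaved problems for $\tilde h$. We call $d/g$ the *reduced degree*. A constant wavelet has reduced degree zero.

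Throughout, $h$ is fixed. The input lists the samples and tolerances as rationals in binary, and $L$ is its length. The decision problems below are in NP, since a proposed support can be checked by linear programming or least squares.

It is convenient to use the internal sequence $w=x/A$, with $w_i=0$ for $i\le0$. The input and the output $y=\mathbf Hx$ are then linear forms in $w$:

$$x_i=\sum_kA_kw_{i-k},\qquad y_i=\sum_kB_kw_{i-k}. \tag{2}$$

Suppose that $M=N$, the samples in a set $Y$ are exact, and the rest are missing. The rows of $\mathbf H$ are independent, so elimination gives a basic solution with at most $|Y|$ nonzero entries. A solution with fewer is *degenerate*. As observed in [1], the search for sparsity is a search for degeneracy. We show that saving even one entry is hard.

## 3. Classification of ARMA Wavelets

### 3.1. The Dichotomy

**Theorem 1A**

If $h$ has reduced degree at most one, eqn (1) can be solved in polynomial time, using $O(M^3)$ arithmetic operations and comparisons.

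**Theorem 1B**

Let $h$ have reduced degree at least two. Given a record of length $M=N$ with exact samples on $Y$ and missing samples elsewhere, it is NP-complete to decide whether a solution with fewer than $|Y|$ nonzero entries exists. Under the exponential time hypothesis, this cannot be decided in time $2^{o(N)}L^{O(1)}$.

The hypothesis states that 3-SAT on $n$ variables requires time $2^{\Omega(n)}$ [16]. Trying every support solves eqn (1) in time $2^NL^{O(1)}$. Under the hypothesis, therefore, only the constant in the exponent can be improved.

Zero and infinite tolerances are not essential. By Cramer's rule, each support either admits an exact solution of polynomial bit length, or leaves an error of at least $2^{-L^{O(1)}}$ on $Y$. We may thus use one small positive tolerance on $Y$ and one large finite tolerance elsewhere. The same argument gives hardness for weighted $l_1$ and $l_2$ bounds with two distinct positive weights.

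### 3.2. An Interval Algorithm for Degree One

After scaling, let $A=1-\rho z$ and $B=1+\beta z$ with $\rho+\beta\ne0$. Put

$$I_i=[b_i-\epsilon_i,\ b_i+\epsilon_i],\qquad J_i=I_i/(\rho+\beta).$$

Let $R_{i,k}$ be the set of values of $w_i$ attainable under the first $i$ constraints, when $k$ of the first $i$ inputs are unrestricted and the rest are zero. The algorithm is:

1) Set $R_{0,0}=\{0\}$, with all other $R_{0,k}$ empty.

2) For $i=1,\dots,M$ compute, as sorted lists of disjoint closed intervals,
$$R_{i,k}=\rho\,(R_{i-1,k}\cap J_i)\ \cup\ (I_i-\beta R_{i-1,k-1}). \tag{3}$$
Omit the second term if $i>N$ or $k=0$.

3) Find the least $k$ for which $R_{M,k}$ is nonempty, and trace back a solution.

Each set has two successors, so the number of intervals might be expected to double at every step. It does not, because the intervals that survive a zero input are merged by an unrestricted one. Appendix A gives the count.

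### 3.3. Switches

The hardness proof uses a short stretch of record that receives one number $u$ and passes on one number $v$, according to a choice of rules.

A *switch* consists of an interval $[s,t]$, a set $K$ of forms from eqn (2), and two further forms $x_p,x_q$ with $p\ne q$. All of these forms involve only $w_s,\dots,w_t$. With $u=w_s$ and $v=w_t$, we require:

- $K\cup\{u,v\}$ is a basis for the linear forms in $w_s,\dots,w_t$.
- On the plane where $K$ vanishes, $x_p$ and $x_q$ are nonzero multiples of $v-\lambda'u$ and $v-\lambda''u$, where $\lambda'\lambda''\ne0$.

For example, take $h=1+z+z^2$, so that $x=w$. On $[0,7]$ let $K=\{y_2,\dots,y_7\}$. The solutions have period three and sum zero over a period, so

$$x_2=x_5=-(u+v).$$

The equations $x_2=0$ and $x_5=-a$ then offer the choice between $v=-u$ and $v=-u+a$. An offset in the data turns each satisfied $x$-equation into a saved spike. A chain of such switches accumulates a subset sum, and one extra spike is saved when the sum reaches a target.

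Appendix B shows that every wavelet with $g=1$ and $d\ge2$ has a switch. It also accounts for solutions that violate other $x$-equations than the intended ones.

## 4. Complete Records With a Single Error Bound

Theorem 1B uses samples of unequal reliability. We now require every sample of the full convolution to be present, so that $M=N+\deg h$, and weight all samples equally. The decision problem is:

$$\text{given } b,\ c,\ k,\ \text{ is there an } x \text{ with } \|x\|_0\le k \text{ and } E(\mathbf Hx-b)\le c\,? \tag{4}$$

The choice $E=\|\cdot\|_1$ is the error measure in the seismic experiment of [1]. The choice $E=\|\cdot\|_2^2$ is the usual one for Gaussian noise.

**Theorem 2A**

For the wavelet $h=1+z-2z^3-z^4+z^5$, problem (4) is NP-complete for both $E=\|\cdot\|_1$ and $E=\|\cdot\|_\infty$.

**Theorem 2B**

For every $\delta>0$ there is a fixed FIR wavelet with 31 nonzero rational taps, all of whose full convolution matrices have condition number at most $1+\delta$, for which problem (4) is NP-complete with $E=\|\cdot\|_2^2$. For this wavelet and a suitable fixed $\eta>0$, minimizing $\|\mathbf Hx-b\|_2^2+\eta\|x\|_0$ is also NP-hard.

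Under the exponential time hypothesis, none of these problems can be solved in time $2^{o(N)}L^{O(1)}$.

The proofs are in Appendix C. In Theorem 2A a tight error bound makes the even samples exact and leaves the odd samples effectively free. Squared error requires a different device. There we arrange exponentially many competing supports which all have the same Gram matrix, so that their errors form an exact quadratic function of the binary choices.

## 5. Conclusions

With sample-by-sample tolerances, and assuming P $\ne$ NP, maximally sparse deconvolution is tractable exactly for the wavelets of reduced degree at most one. For the others, no pivoting rule or annealing schedule can find an optimum on every record in polynomial time with constant probability, unless NP $=$ RP. This holds even for a method designed around the one wavelet in use.

These are worst case results with high precision data, and they are consistent with the good experimental results of [1] and the approximation schemes of [8,10]. For equally weighted complete records we have exhibited hard wavelets, but a full classification remains open.

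## 7. Appendix A

**Theorem 1A, Proof:**

1) Constant wavelets are trivial, and the interleaved problems are independent. We may therefore use the normalization of Section 3.2.

2) A zero input gives $w_i=\rho w_{i-1}$ and $y_i=(\rho+\beta)w_{i-1}$. An unrestricted input permits any $w_i$ with $w_i+\beta w_{i-1}\in I_i$. This proves eqn (3).

3) Let a set $R$ have $r$ components, of which $r'$ meet $J_i$. Then $\rho(R\cap J_i)$ has at most $r'$ components. The components that miss $J_i$ contribute at most $r-r'$ intervals to $I_i-\beta R$.

4) Suppose $0<\epsilon_i<\infty$. Each component that meets $J_i$ contributes to $I_i-\beta R$ an interval containing a translate of $I_i$ centered in $b_i-\beta J_i$. Disjoint translates have centers more than $2\epsilon_i$ apart. These contributions therefore merge into at most $C=1+|\beta|/|\rho+\beta|$ components. The same bound holds if $\epsilon_i=0$, since then $r'\le1$, and if $\epsilon_i=\infty$, since then each contribution is the whole line.

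5) The two successors of $R$ thus have at most $r+C$ components together. Summed over $k$, the count grows by at most $Ci$ at step $i$, so it is always $O(M^2)$. Merging sorted lists takes linear time, which gives $O(M^3)$ operations in all. Each endpoint results from at most $M$ affine operations with fixed multipliers and offsets taken from the data, so it has polynomial bit length. **Q.E.D.**

## 8. Appendix B

Subset Sum asks whether some subset of the positive integers $s_1,\dots,s_m$ has sum $S$. Partition is the case $2S=\sum s_i$. Both are NP-complete [17]. The standard reductions from 3-SAT, together with sparsification [16], show that under the exponential time hypothesis neither can be solved in $2^{o(m)}$ times a polynomial in the input length.

We use one elementary fact repeatedly. A nonzero polynomial with integer coefficients smaller in magnitude than an integer $\Gamma$ cannot vanish at $\Gamma$. In each application the coefficients have polynomial bit length after clearing denominators. "Large $\Gamma$" means an integer of polynomial bit length exceeding the resulting bound.

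**Lemma 1.** Fix a finite set $D$ of at least two rationals. From a Subset Sum instance we can compute, in polynomial time, nonzero rationals $a_1,\dots,a_{2m}$ and a rational $T$ such that the instance is solvable if and only if $\sum a_j\kappa_j=T$ for some $\kappa\in D^{2m}$.

Proof:

1) After an affine change, the two smallest elements of $D$ are $0$ and $1$. Let $\Delta$ be the largest. The equation $\kappa_{m+i}=\Delta\kappa_i$ can be met in $D$ exactly when $\kappa_i\in\{0,1\}$.

2) For large $\Gamma$, use the single equation
$$\sum_{i\le m}s_i\kappa_i+\sum_{i\le m}\Gamma^i(\kappa_{m+i}-\Delta\kappa_i)=S.$$
It forces every bracket to vanish, and all its coefficients are nonzero. **Q.E.D.**

Now fix a finite set $\Lambda$ of at least two nonzero rationals. Given $z_1,\dots,z_{n+1}$ and $0\le i<l\le n+1$, a *run from $i$ to $l$* is a sequence satisfying

$$t_i=0,\qquad t_j=\lambda_j(t_{j-1}-z_j)\ \text{ with }\lambda_j\in\Lambda\quad(i<j<l),\qquad t_{l-1}=z_l. \tag{5}$$

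**Lemma 2.** From a Subset Sum instance we can compute, in polynomial time, rationals $z_1,\dots,z_{n+1}$ with $n=4m$ having two properties. If the instance is solvable, there is a run from $0$ to $n+1$. If it is not, there is no run at all.

Proof:

1) Let $\mu$ be the product of two distinct elements of $\Lambda$. Apply Lemma 1 to $D=\{\lambda\in\Lambda:\mu/\lambda\in\Lambda\}$. With $r=2m$ and large $\Gamma$, put
$$z_{2k-1}=\Gamma^k,\qquad z_{2k}=a_k\mu^{k-r}\quad(1\le k\le r),\qquad z_{n+1}=-T-\sum_{k=1}^r\mu^{r-k+1}\Gamma^k.$$

2) Eqn (5) is equivalent to
$$z_l+\sum_{i<j<l}z_j\lambda_j\cdots\lambda_{l-1}=0.$$
This holds exactly when the coefficient of each power of $\Gamma$ vanishes.

3) Suppose $l\le n$. An odd index in $(i,l]$ would contribute an uncancelled power of $\Gamma$. So $(i,l]$ consists of one even index, and the equation reads $z_l=0$, which is false.

4) Suppose $l=n+1$. The positive powers of $\Gamma$ cancel exactly when $i=0$ and $\lambda_{2k-1}\lambda_{2k}=\mu$ for every $k$. The remaining equation is $\sum a_k\lambda_{2k}=T$, with each $\lambda_{2k}$ ranging over $D$. **Q.E.D.**

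**Lemma 3.** If $g=1$ and $d\ge2$, a switch exists.

Proof:

We work with two-sided sequences and translate the interval afterwards. It suffices to find a set $K$ whose solution space has $(u,v)$ as coordinates and on which $x_p,x_q$ have the stated form, since redundant members of $K$ can be discarded.

If $A$ has degree $d$, let $W_A$ be the $d$-dimensional space of sequences annihilated by $A$. Any $d$ consecutive $w_i$ are coordinates on it. By coprimality $B$ acts invertibly on $W_A$, so any $d$ consecutive $y_i$ are coordinates too. If $B$ has degree $d$, the same holds for $W_B$ and the forms $x_i$.

1) *Preparation when $\deg A=d$.* Let $\mathcal L$ and $\mathcal R$ be the bases of $W_A$ dual to $y_{-d},\dots,y_{-1}$ and to $y_{2d},\dots,y_{3d-1}$. Given $\ell\in\mathcal L$ and $r\in\mathcal R$, choose $s\le-2d$ and $t\ge3d$ with $\ell_sr_t\ne0$. Rescale so that $\ell_s=r_t=1$.

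Put in $K$ all $x$-forms lying within $[s,-1]$ or within $[1,t]$. Add the $d-1$ left $y$-coordinates that vanish on $\ell$, and the $d-1$ right ones that vanish on $r$. The solutions are $w=u\ell$ on $[s,-1]$ and $w=vr$ on $[1,t]$, with $w_0$ free.

For $f\in W_A$, let $Jf$ be the vector $(x_0,\dots,x_d)$ of the sequence equal to $f$ at positive indices and zero elsewhere. Write $\mathbf a=(A_0,\dots,A_d)$. Subtracting $u\ell$ from $w$ gives
$$(x_0,\dots,x_d)=J(vr-u\ell)+(w_0-u\ell_0)\,\mathbf a. \tag{6}$$
A sequence that vanishes at negative indices and is annihilated by $A$ is zero. Hence $Jf+\gamma\mathbf a=0$ forces $f=0$ and $\gamma=0$. It follows that $JW_A$ and $\mathbf a$ span $R^{d+1}$.

2) *Suppose $\deg A=d$ and $A_k\ne0$ for some $0<k<d$.* Let $\pi$ keep the coordinates $0,k,d$ and then factor out $(A_0,A_k,A_d)$. Its image is a plane, in which the three coordinate axes give three distinct lines. Since $\pi J$ is onto, each of $\mathcal L$ and $\mathcal R$ gives at least two distinct lines.

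We can choose $\ell,r$ with nonzero images that together occupy at most one axis line. Indeed, either some image lies off all three axes, or the two families share an axis.

Let $p,q$ index two unoccupied axes. Add the $x$-form of the third axis to $K$, which determines $w_0$. By eqn (6), $(x_p,x_q)$ are the coordinates of $v\,\pi Jr-u\,\pi J\ell$ along the axes $p,q$. Both coordinates of $\pi Jr$ and of $\pi J\ell$ are nonzero, so this is a switch.

3) *Suppose $A=A_0+A_dz^d$ and $\deg B<d$.* A shift by $d$ acts on $W_A$ as a scalar, so we may take $r$ proportional to $\ell$. The sequence $B\ell$ is supported on one residue class modulo $d$. If $\ell$ were too, $B$ would have a single term, giving $g=d\ge2$. So $\ell_p\ell_q\ne0$ for some $0\le p<q<d$.

Add $x_d$ to $K$, which forces $w_0=vr_0$. Then $x_i=A_0(vr_i-u\ell_i)$ for $0\le i<d$, and we have a switch.

4) *In the remaining cases $\deg B=d$, and either $\deg A<d$ or $A=A_0+A_dz^d$.* Expand the forms $w_i$ on $W_B$ in the basis $x_0,\dots,x_{d-1}$. We claim that some $w_s,w_t$ with $s\le-d$ and $t\ge d+d^2$ are independent and have overlapping supports in this basis.

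Suppose not. Take any $d$ consecutive forms in the left range and $d$ in the right range, which gives two bases. Each left form overlaps some right form, and so is proportional to it. The two bases therefore agree up to order and scale, and distinct members have disjoint supports. Each member is then a multiple of a single $x_k$.

Applying this to two adjacent left windows shows that $w_s$ is proportional to $w_{s-d}$ on $W_B$. Thus $B=B_0+B_dz^d$. Since some $x_k$ is proportional to $w_s$, the polynomial $A$ is congruent to a monomial modulo $B$. If $\deg A<d$, this makes $A$ constant. In either case $g=d\ge2$, a contradiction.

5) Take $s,t$ as in the claim, and let $k$ be a coordinate at which both $w_s$ and $w_t$ are nonzero. Choose a coordinate $p$ so that their $2\times2$ minor on $k,p$ is nonzero. Let $K$ consist of all $y$-forms within $[s,t]$, and all of $x_0,\dots,x_{d-1}$ except $x_k$ and $x_p$.

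The solutions form a plane in $W_B$ with coordinates $(u,v)$. On this plane write $x_i=\alpha_iu+\beta_iv$. Both $u$ and $v$ involve $x_k$, so neither is proportional to $x_p$. Hence $\alpha_p\beta_p\ne0$.

6) The sequences $\alpha,\beta$ lie in $W_B$. Termwise products of members of $W_B$ span a space of dimension at most $d^2$, on which the shift acts invertibly. A nonzero member of this space cannot vanish at $d^2$ consecutive indices. So $\alpha_q\beta_q\ne0$ for some $d\le q<d+d^2$, which completes the switch. **Q.E.D.**

Consider next a system of equations $y_i=e_i$ for $i\in Y$ and $x_i=c_i$ for $i\in Z$, in the unknowns $w_1,\dots,w_N$. Call $w$ a *coincidence* if it satisfies every $y$-equation, and the forms of all the equations it satisfies are linearly dependent.

**Lemma 4.** From such a system we can compute, in polynomial time, exact samples on $Y$ that have a degenerate solution if and only if the system has a coincidence.

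Proof:

1) For $i\notin Z$ add the equation $x_i=c_i:=\Gamma^i$, with $\Gamma$ large. The relation on a minimal dependent set of forms has coefficients given by minors, and hence of polynomial bit length. If the corresponding equations all hold, their right sides obey the same relation. By the choice of $\Gamma$, no added equation can occur in it. So the coincidences are unchanged.

2) Put $b_i=e_i-(\mathbf Hc)_i$ for $i\in Y$. The inputs matching these samples are the vectors $x(w)-c$, where $w$ satisfies the $y$-equations. Such an input is degenerate exactly when more than $N$ equations hold in all. In that case $w$ is a coincidence.

3) Conversely, take the equations satisfied by a coincidence. The $x$-forms have rank $N$, so we may add $x$-equations, each independent of those already present, until the rank is $N$. The result is consistent and has more than $N$ equations. **Q.E.D.**

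**Theorem 1B, Proof:**

1) We may assume $g=1$, by declaring all but one of the interleaved records missing. Take a switch from Lemma 3. Give the forms in $K$ the right side zero. Given numbers $c',c''$, choose the right sides of $x_p,x_q$ so that, on the plane where $K$ vanishes, their equations read $v=\lambda'u+c'$ and $v=\lambda''u+c''$.

2) Since $K\cup\{u,v\}$ is a basis, the combinations of the switch equations that eliminate all interior variables form a two parameter family:
$$\alpha(v-\lambda'u-c')+\beta(v-\lambda''u-c'')=0. \tag{7}$$
The coefficient of each equation in this combination is a linear function of $(\alpha,\beta)$. Call the equation *active* if that function is not identically zero.

Let $\Theta$ be the set of $\theta$ for which some active $x$-equation has coefficient zero at $(\alpha,\beta)=(1-\theta,\theta)$. This is a finite set of rationals, independent of $c',c''$. It contains $0$ and $1$, because of the equations for $x_q$ and $x_p$. We need two facts.

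(a) Let $\theta\in\Theta$, and let $(u,v)$ satisfy eqn (7) at $(1-\theta,\theta)$. Then the interior variables can be chosen to satisfy every switch equation except one $x$-equation, which that combination does not use. To see this, drop an active $x$-equation whose coefficient vanishes. The only linear relation among the remaining forms and $u,v$ is then the one behind eqn (7), and it is respected.

(b) Let $w$ satisfy the $y$-equations, and let eqn (7), with $\alpha+\beta\ne0$, be a combination of equations satisfied by $w$. If some active equation fails, its coefficient is zero, so $\beta/(\alpha+\beta)\in\Theta$. If none fails, eqn (7) holds for all $(\alpha,\beta)$.

3) Place $n$ copies of the switch end to end. Copy $j$ has end variables $t_{j-1},t_j$, and $t_0=w_0$. We regard $t_0$ as a variable with the additional equation $t_0=0$. No form is used twice, since a form lying in two adjacent copies would be a multiple of their common variable, and a switch contains no such form.

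Finish with a block of $2d$ variables beginning at $t_n$. Use both forms of eqn (2) at each of its last $d$ positions, with right sides equal to their values at $(T^*,0,\dots,0)$. These $2d$ forms are independent, because $PA+QB=0$ with $\deg P,\deg Q<d$ forces $P=Q=0$. Their equations imply $t_n=T^*$. The total length is $N=O(n)$.

4) Suppose $t_0=0$, $t_n=T^*$, and each pair $(t_{j-1},t_j)$ satisfies eqn (7) for some $\theta_j\in\Theta$. Fill in the copies by (a), and satisfy the final block. The initial equation, the $n$ copies and the final block then supply $n+2$ nonzero forms in the $n+1$ variables $t_j$. These are dependent, so we have a coincidence.

5) Conversely, take a linear dependence among the forms satisfied by a coincidence. Split it into parts $\phi_0,\dots,\phi_{n+1}$, belonging to the initial equation, the copies and the final block. The interior variables of a block occur in no other block. So each $\phi_j$ involves only $t_{j-1}$ and $t_j$, with $\phi_0$ a multiple of $t_0$ and $\phi_{n+1}$ a multiple of $t_n$.

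In both cases below, a nontrivial combination within a block gives a nonzero form $\phi_j$. Let $i$ be the first index with $\phi_i\ne0$. Nothing can cancel $t_{i-1}$, so $i\le n$ and $\phi_i$ is a multiple of $t_i$. Let $l>i$ be the first index for which $\phi_l$ does not involve $t_l$. Then $\phi_j$ involves both of its variables for $i<j<l$, and $\phi_l$ is a nonzero multiple of $t_{l-1}$.

6) *Case $\lambda'=\lambda''=\lambda$.* Apply Lemma 1 with $D=\Theta$. Take $n=2m$ and $T^*=T$, and in copy $j$ take $c'=0$ and $c''=a_j\lambda^{j-n}$.

Since $c'\ne c''$, eqn (7) is false for every nonzero $(\alpha,\beta)$ with $\alpha+\beta=0$. Every nontrivial part from a copy is therefore a nonzero multiple of $t_j-\lambda t_{j-1}$. This forces $i=0$ and $l=n+1$. By (b),
$$t_j=\lambda t_{j-1}+\theta_ja_j\lambda^{j-n}\quad\text{with }\theta_j\in\Theta,$$
so $\sum a_j\theta_j=t_n=T$. Conversely, any solution of this equation gives a coincidence by 4).

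7) *Case $\lambda'\ne\lambda''$.* Here every nonzero $(\alpha,\beta)$ gives a nonzero form. Apply Lemma 2 with
$$\Lambda=\{(1-\theta)\lambda'+\theta\lambda'':\theta\in\Theta\}\setminus\{0\}.$$
Take $T^*=z_{n+1}$, and in copy $j$ take $c'=-\lambda'z_j$ and $c''=-\lambda''z_j$. Eqn (7) becomes
$$(\alpha+\beta)\,t_j=(\alpha\lambda'+\beta\lambda'')(t_{j-1}-z_j).$$

The parts $\phi_i$ and $\phi_l$ give $t_i=0$ and $t_{l-1}=z_l$. Decrease $l$, if necessary, to the first index above $i$ with $t_{l-1}=z_l$. For $i<j<l$ we then have $t_{j-1}\ne z_j$, so eqn (7) does not hold for all $(\alpha,\beta)$. Since $\phi_j$ involves both variables, (b) gives $t_j=\lambda_j(t_{j-1}-z_j)$ with $\lambda_j\in\Lambda$. This is a run, so the instance is solvable. Conversely, a run from $0$ to $n+1$ gives a coincidence by 4).

8) In both cases Lemma 4 completes a polynomial reduction from Subset Sum with $N=O(m)$. Both assertions follow. **Q.E.D.**

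## 9. Appendix C

Both reductions below have $N=O(m)$, which gives the exponential time bounds stated in Section 4.

**Theorem 2A, Proof:**

1) Write $h=(1-z^2)f$ with $f=1+z+z^2-z^3$. Apply Lemma 2 with $\Lambda=\{1,-1\}$, and let $N=2n$. Put $t_j=x_{2j}-x_{2j-1}$ and $t_0=0$. The equations $(f*x)_{2j}=z_j$, for $1\le j\le n+1$, read
$$x_{2j}+x_{2j-1}=z_j-t_{j-1}\quad(1\le j\le n),\qquad t_n=z_{n+1}. \tag{8}$$

2) A pair $(x_{2j-1},x_{2j})$ satisfying its equation has at most one nonzero entry exactly when $t_j=\pm(t_{j-1}-z_j)$. So a run from $0$ to $n+1$ gives a solution of eqn (8) with $\|x\|_0\le n$ and $\|x\|_\infty\le\sum|z_j|$.

3) Conversely, let a solution with $\|x\|_0\le n$ have $r$ zero pairs. At most $r$ pairs then have two nonzero entries. The zero pairs divide the other pairs into $r+1$ stretches, possibly empty, so in some stretch every pair has exactly one nonzero entry. A zero pair has $t_{j-1}=z_j$ and $t_j=0$. That stretch is therefore a run, and the instance is solvable.

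4) Let $y=h*x$, which has $2n+5$ samples. Because of the factor $1-z^2$, its even samples sum to zero, and so do its $n+3$ odd samples. Put $z_0=z_{n+2}=0$. Eqn (8) is equivalent to
$$y_{2j}=y^*_{2j}:=z_j-z_{j-1},\qquad 1\le j\le n+2.$$
Let $R=6\sum|z_j|$. The solution in 2) has $\|y\|_\infty\le R$.

5) For the $l_\infty$ bound, take $b_{2j}=y^*_{2j}+R$, odd samples $0$, $c=R$ and $k=n$. Feasibility gives $y_{2j}\ge y^*_{2j}$ for all $j$. Both sides sum to zero, so eqn (8) holds.

6) For the $l_1$ bound, take $b_{2j}=y^*_{2j}$, odd samples $R$, $c=(n+3)R$ and $k=n$. The odd samples alone contribute at least $c$ to the error, so feasibility again implies eqn (8).

7) In both cases the solution in 2), when it exists, is feasible. With 3), this completes the reductions. **Q.E.D.**

**Theorem 2B, Proof:**

1) *The sites.* Let $a_1,\dots,a_m$ be a Partition instance. Put $P=8192$ and $N=Pm$. Cell $j$ has eight sites, at positions $P(j-1)+2^i$ for $0\le i\le7$, named in order
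$$r_1,\ r_2,\ p_1,\ p_2,\ p_3,\ q_1,\ q_2,\ q_3.$$
We define fifteen types of edge.

- Nine *strong* types join each $p_k$ to each $q_l$ in the same cell.
- Four *weak* types join $r_k$ to $p_k$ and to $q_k$, for $k=1,2$.
- Two more *weak* types join $r_1$ to $r_2$, and $r_2$ to the $r_1$ of the next cell.

The $r$ sites thus form a path of $2m$ sites. Let $\ell_e$ be the distance spanned by type $e$. The nonzero differences $2^i-2^{i'}$ are distinct and smaller than 128 in magnitude. Hence two sites are at distance $\ell_e$ exactly when an edge of type $e$ joins them.

2) *The wavelet.* For a small fixed rational $\omega>0$, put
$$h(z)=1+\omega\sum_{e=1}^{15}z^{512e}\,(1+g_ez^{\ell_e}),$$
where $g_e=1$ for strong types and $g_e=\omega$ for weak types. Count the leading tap as group $0$. Modulo $P$, the taps of group $e$ lie within 127 of $512e$. A lag between different groups is therefore at least 258 from every multiple of $P$, and is never a distance between two sites.

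Let $\mathbf Q=\mathbf H^T\mathbf H/\|h\|_2^2$, which has unit diagonal. Between distinct sites its entries are $\kappa=\omega^2/\|h\|_2^2$ on strong edges, $\nu=\omega\kappa$ on weak edges, and zero otherwise. Over all positions, the absolute off-diagonal row sums are $O(\omega)$. Here and below the implied constants are absolute. In particular the condition number of $\mathbf H$ is $1+O(\omega)$.

3) *The data.* Define $f\in R^N$ to be $2$ at the $r$ sites, $1+v_{jk}$ at site $p_k$ of cell $j$, $1-v_{jk}$ at site $q_k$ of cell $j$, and zero elsewhere. The numbers $v_{jk}$, with $|v_{jk}|\le\nu$, are chosen in 7). Put $b=\mathbf H\mathbf Q^{-1}f$ and $\eta=(1-\kappa)\|h\|_2^2$. Up to scale and a known constant, the penalized cost is
$$\Phi(x)=x^T\mathbf Qx-2f^Tx+(1-\kappa)\|x\|_0.$$

4) Let $x$ minimize $\Phi$. The normal equations on its support, with the row sum bound, give $\|x\|_\infty\le3$. With all other entries fixed, using position $i$ lowers the quadratic part by $(f_i+O(\omega))^2$ and costs $1-\kappa$. So, for small $\omega$, every $r$ site is used and no position outside the sites is used.

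5) Now fix everything except the six $p,q$ sites of one cell. Their effective linear coefficients are $1+O(\nu)$. Using $i$ of the $p$ sites and $l$ of the $q$ sites has optimal cost
$$-(i+l)+2\kappa il+(1-\kappa)(i+l)+O(\nu+\kappa^2)=\kappa\,\bigl(2il-i-l+O(\omega)\bigr).$$
The integer $2il-i-l$ equals $-3$ at $(3,0)$ and $(0,3)$, and is at least $-2$ otherwise. For small $\omega$, cell $j$ therefore uses exactly its three $p$ sites or exactly its three $q$ sites. Write $\sigma_j=1$ or $\sigma_j=-1$ accordingly.

6) Each of these $2^m$ supports has size $5m$. After identifying $p_k$ with $q_k$, they all have the same Gram matrix $\mathbf K$. Its graph is the path of $r$ sites, with one leaf attached to each, and one isolated site per cell. The linear term is $f^0+\sum\sigma_jv_j$. Here $f^0$ is $2$ on the path and $1$ elsewhere, and $v_j$ has entries $v_{j1},v_{j2},v_{j3}$ on the two leaves and the isolated site of cell $j$. Thus
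$$\min\Phi=5m(1-\kappa)-\max_\sigma\ \Bigl(f^0+\sum_j\sigma_jv_j\Bigr)^T\mathbf K^{-1}\Bigl(f^0+\sum_j\sigma_jv_j\Bigr). \tag{9}$$

Eliminating the leaves shows that the entry of $\mathbf K^{-1}$ between the leaves at path positions $s\ne t$ is $\nu^2G_{st}$. Here $G$ is the inverse of the tridiagonal matrix with diagonal $1-\nu^2$ and off-diagonal $\nu$. The cofactor formula gives $G_{st}=\alpha_s\beta_t$ for $s\le t$, with rational $\alpha,\beta$ computable in polynomial time. Since $G$ is positive definite,
$$0<G_{ss}G_{s+1,s+1}-G_{s,s+1}^2=\alpha_s\beta_{s+1}(\alpha_{s+1}\beta_s-\alpha_s\beta_{s+1}).$$

7) For any $\tau$ we can therefore solve
$$\alpha_{2j-1}v_{j1}+\alpha_{2j}v_{j2}=\tau a_j,\qquad \beta_{2j-1}v_{j1}+\beta_{2j}v_{j2}=-\tau a_j.$$
This gives $v_i^T\mathbf K^{-1}v_j=-\nu^2\tau^2a_ia_j$ for $i\ne j$.

The vector $\mathbf K^{-1}f^0$ equals $1$ at each isolated site, so we can choose $v_{j3}$ to make $v_j^T\mathbf K^{-1}f^0=0$. All $v_{jk}$ are proportional to $\tau$, and a positive rational $\tau$ of polynomial bit length ensures $|v_{jk}|\le\nu$.

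8) Eqn (9) now reads
$$\min\Phi=\Phi_0+\nu^2\tau^2\min_\sigma\Bigl(\sum_j\sigma_ja_j\Bigr)^2,$$
where $\Phi_0$ is computable in polynomial time. So $\min\Phi\le\Phi_0$ exactly when the Partition instance is solvable.

9) For problem (4), take $k=5m$ and choose $c$ to express the bound
$$x^T\mathbf Qx-2f^Tx\le\Phi_0-5m(1-\kappa).$$
A solution of Partition gives a feasible $x$. Conversely, any feasible $x$ has $\Phi(x)\le\Phi_0$, so the instance is solvable by 8). **Q.E.D.**
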